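\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Pie}{\Pi_{\rm exp}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ts}{{\theta^\star}}

\begin{document}

\title{\textbf{Optimistic MLE---A Short Proof via the Volume of a Unit Ball}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Liu, Netrapalli, Szepesv\'ari and Jin: Optimistic Maximum Likelihood Estimation (OMLE) is sample-efficient under their SAIL condition. We regard each round of exploration as a seminorm and track the volume of the unit ball of the running sum. A rank-one perturbation of the identity shows that the drop in log-volume pays for the error of the round. This replaces the eluder dimensions, auxiliary optimization problems and barycentric spanners of the original proof. With the same algorithm and assumptions, the resulting bound has explicit constants and $\log K$ in place of $\log^2K$, where $K$ is the number of rounds.

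The same argument yields their guarantees for (1) well-conditioned Predictive State Representations (PSRs), (2) observable POMDPs with continuous observations, and (3) reward-free learning.
\end{abstract}

\section{Introduction}

Many guarantees in reinforcement learning (RL) rest on two facts. A model that fits the data must predict well under the policies already played. And a sequence of such models cannot keep predicting badly under the policy played next. When the prediction error is bilinear, as in many \emph{fully observable} problems, the second fact follows from the elliptical potential lemma. In \emph{partially observable} problems the error has a more complicated form, and the second fact takes most of the work.

Liu, Netrapalli, Szepesv\'ari and Jin \cite{LNSJ} captured this form by the SAIL condition (Summation of Absolute values of Independent biLinear functions), which covers both well-conditioned PSRs and problems of low witness rank. Their main theorem \cite[Theorem 6.2]{LNSJ} bounds the suboptimality of OMLE under this condition. A proof has to deal with two difficulties.

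\paragraph{Challenge 1: Many bilinear terms.} The error has the form $\sum_{i\le m}\sum_{j\le n}|\langle f_i,g_j\rangle|$, and the bound must not depend on $m$ or $n$. The original proof reduces to $m=n=1$ through a chain of optimization problems \cite[Lemma G.1]{LNSJ}. It then invokes a pigeonhole theorem for the $\ell_1$-eluder dimension \cite[Proposition 21]{LCSJ}. That dimension is bounded through the $\ell_2$-eluder dimension, which is in turn bounded using a barycentric spanner and an elliptical potential \cite[Lemma H.3]{LNSJ}.

\paragraph{Challenge 2: No preferred coordinates.} In a PSR, the relevant vectors lie in a low-dimensional subspace of a very large space. To apply its bound, the original proof first builds well-scaled coordinates on that subspace, using a second barycentric spanner \cite[Lemma G.3]{LNSJ}.

\medskip
We handle both by working directly with the seminorm $x\mapsto\sum_i|\langle f_i,x\rangle|$. The number $m$ plays no role in a statement about seminorms. A pointwise inequality between seminorms can be summed over any number $n$ of points. Ratios of volumes do not depend on coordinates.

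\subsection{Overview of our results}

\begin{itemize}
\item We prove the SAIL theorem at full strength, with one logarithmic factor fewer (Theorem \ref{thm:sail}). Appendices \ref{app:mle} and \ref{app:sail} contain the entire proof, including the analysis of maximum likelihood.
\item We prove the guarantee for well-conditioned PSRs (Theorem \ref{thm:psr}) and show that observable POMDPs are well-conditioned (Proposition \ref{prop:pomdp}). Finite and continuous observations are treated together.
\item We prove the reward-free guarantee (Theorem \ref{thm:rf}).
\end{itemize}
We use no lemma of \cite{LNSJ} or \cite{LCSJ}. Beyond elementary facts, the only outside tools are Ville's inequality and the Hahn--Banach theorem. We do not revisit the other examples in \cite{LNSJ}, their bracketing numbers, or the separate refinement for $m=n=1$.

\subsection{Technical contribution}

\begin{itemize}
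\item \textbf{A volume potential for seminorms.} Suppose that adding a seminorm to a norm multiplies the length of some vector by $\lambda$. Then it divides the volume of the unit ball by at least $\lambda$, because an explicit linear map of determinant $\lambda$ sends the new ball into the old one. Summing logarithms gives Lemma \ref{lem:volume}, which is the whole exploration argument.
\item \textbf{The uniform policy as a regularizer.} For PSRs, the initial norm is the one induced by uniformly random actions. It dominates the seminorm of every policy up to a factor $A^H$, which enters only through its logarithm. No projection is needed.
\item \textbf{Left inverses by extension.} For observable POMDPs, the Hahn--Banach theorem supplies a bounded left inverse of the emission map. It replaces both the optimized matrix inverse and the grouping of observations in \cite[Lemmas G.4 and D.1]{LNSJ}.
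\end{itemize}

\subsection{Related works}

\paragraph{Analyses of OMLE.} The algorithm originates in \cite{LCSJ}, and the eluder dimension in \cite{RV}. The conditions studied here and the original forms of all the learning guarantees are due to \cite{LNSJ}. We also keep two of its ideas: the sign-weighted sum of features, which is our supporting functional, and the comparison of operator error with total variation (Steps 1 and 2 of Appendix \ref{app:psr-main}). Chen, Bai and Mei \cite{CBM} obtain sharper PSR rates than ours by an $\ell_2$-eluder argument; see also \cite{GEC}. That argument needs a second-moment bound over individual histories, which SAIL does not provide. A recent extension of OMLE to quantum processes \cite{LHH} also goes through the eluder dimension. Our likelihood argument is the classical root-likelihood method \cite{vdG,Zhang} combined with Le Cam's inequality, and we claim no novelty for it.

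\paragraph{Potentials and online sensitivities.} The elliptical potential lemma (see, e.g., \cite{APS}) and the analysis of Bellman rank \cite{JKALS} both measure progress by the volume of an ellipsoid. The closest results to Lemma \ref{lem:volume} concern seminorms of the form $|\langle a,x\rangle|$, for which it bounds the sum of \emph{online $\ell_1$ sensitivities}. Braverman et al.\ \cite{BDM} proved such a bound with two logarithms, and Woodruff and Yasuda \cite{WY} with one, both by means of online Lewis weights. So the order of the bound is known in that case. Our contribution is a direct proof that applies to all seminorms and needs no auxiliary quadratic form. In offline sparsification, \cite{JLLS} averages over the unit ball of a sum of norms, and \cite{RR} uses volumes of convex bodies. The one-step volume inequality is elementary and may be known in convex geometry, although we know no reference for it.

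\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and use natural logarithms. If the observation space is continuous, probabilities are densities with respect to a fixed $\sigma$-finite measure and sums over observations are integrals. All functions are assumed jointly measurable.

\subsection{Sequential decision making}

An episode has $H$ steps. At step $h$ the learner sees $o_h$ and picks one of $A$ actions $a_h$. Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A model $\theta$ specifies $\Pb_\theta(\tau_h)=\P_\theta(o_{1:h}\mid a_{1:h})$, which does not depend on $a_h$. For a history-dependent policy $\pi$, let $\pi(\tau_h)=\prod_{l\le h}\pi_l(a_l\mid\tau_{l-1},o_l)$. The law of a trajectory is $\P^\pi_\theta(\tau_H)=\Pb_\theta(\tau_H)\pi(\tau_H)$.

The total reward is a known function of $\tau_H$ with values in $[0,H]$. Its mean under $\P_\theta^\pi$ is $V_\theta^\pi$, and $\pi_\theta$ denotes the optimal policy of $\theta$, with ties broken in a fixed way. For the true model $\ts$ we write $V^\pi$ and $V^\star=\max_\pi V^\pi$.

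\subsection{Model-based function approximation}

The learner knows a class $\Theta$ containing $\ts$. An $\varepsilon$-bracket is a pair of functions $l\le u$ with $\sup_\pi\sum_{\tau_H}(u-l)(\tau_H)\pi(\tau_H)<\varepsilon$. The bracketing number $\cN_\Theta(\varepsilon)$ is the least number of such pairs needed so that every $\Pb_\theta$ lies between the two members of some pair.

\section{Optimistic MLE}

\subsection{Algorithm}

OMLE is given a map $\Pie$ that assigns to each policy a set of at most $|\Pie|$ exploration policies. It starts from $\cB^1=\Theta$ and performs three steps in each round $k\in[K]$.
\begin{itemize}
\item \textbf{Optimistic planning.} Choose $\theta^k\in\cB^k$ and $\pi^k=\pi_{\theta^k}$ to maximize $V^\pi_\theta$.
\item \textbf{Data collection.} Run each policy in $\Pie(\pi^k)$ for one episode.
\item \textbf{Confidence set update.} Let $L(\theta)=\sum\log\P^\pi_\theta(\tau)$, summed over all pairs $(\pi,\tau)$ collected so far. Set $\cB^{k+1}=\{\theta\in\cB^k:L(\theta)\ge\max_{\theta'\in\Theta}L(\theta')-\beta\}$.
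\end{itemize}
The output $\pi^{\rm out}$ is the uniform mixture of $\pi^1,\dots,\pi^K$. As in \cite{LNSJ}, the maxima are taken to be attained. Throughout, $K\ge2$, $\delta\in(0,1]$, and
\begin{equation}\label{eq:beta}
\beta=c\log\big(T\cN_\Theta(1/T)/\delta\big),\qquad\text{where } c\ge5\text{ and }T\ge K|\Pie|.
\end{equation}

\subsection{Theoretical guarantees}

We measure the error of a model under a policy, and under its exploration policies, by
\[
D(\pi,\theta)=\frac12\sum_{\tau_H}\big|\P^\pi_\theta(\tau_H)-\P^\pi_\ts(\tau_H)\big|,\qquad
\cE(\pi,\theta)=\sum_{\tilde\pi\in\Pie(\pi)}D(\tilde\pi,\theta).
\]

\begin{lemma}[confidence sets]\label{lem:mle}
Whatever rule selects $\pi^k$ from the past data, with probability at least $1-\delta$ the following holds for all $k\in[K]$. The set $\cB^k$ contains $\ts$, and every $\theta\in\cB^k$ satisfies
\[
\sum_{t=1}^{k-1}\ \sum_{\tilde\pi\in\Pie(\pi^t)}D(\tilde\pi,\theta)^2\le2\beta.
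\]
\end{lemma}

The proof is in Appendix \ref{app:mle}. All later arguments are deterministic and take place on this event. On it, optimism and Cauchy--Schwarz give, respectively,
\begin{align}
V^\star-V^{\pi^k}\le V^{\pi^k}_{\theta^k}-V^{\pi^k}&\le H\,D(\pi^k,\theta^k),\label{eq:opt}\\
\sum_{t=1}^{k-1}\cE(\pi^t,\theta)&\le\zeta:=\sqrt{2\beta|\Pie|K}\qquad\text{for all }\theta\in\cB^k.\label{eq:past}
\end{align}
Lemma \ref{lem:mle} and \eqref{eq:opt} already give \cite[Theorem 3.2]{LNSJ}, which \emph{assumes} that small past errors force $\sum_kD(\pi^k,\theta^k)$ to be small. The next section proves this implication under SAIL.

\section{Sequential Decision Making under SAIL}

\subsection{SAIL condition}

\begin{condition}[{\cite[Condition 6.1]{LNSJ}}]\label{cond:sail}
The class $\Theta$ is $(d,\kappa,B)$-SAIL with respect to $\Pie$ if there are maps $f_{h,i},g_{h,j}:\Theta\to\R^d$, indexed by $h\in[H]$, $i\in[m]$ and $j\in[n]$, with the following property. Put
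\[
b_h(\theta,\theta')=\sum_{i=1}^m\sum_{j=1}^n|\langle f_{h,i}(\theta),g_{h,j}(\theta')\rangle|.
\]
Then for all $\theta,\theta'\in\Theta$,
\begin{align}
\textstyle\sum_h b_h(\theta,\theta')&\le\kappa\,\cE(\pi_\theta,\theta'),\tag{S1}\label{S1}\\
D(\pi_\theta,\theta)&\le\textstyle\sum_h b_h(\theta,\theta),\tag{S2}\label{S2}\\
\textstyle\big(\sum_i\|f_{h,i}(\theta)\|_1\big)\big(\sum_j\|g_{h,j}(\theta')\|_\infty\big)&\le B\qquad\text{for every }h.\tag{S3}\label{S3}
\end{align}
\end{condition}

\subsection{Theoretical guarantees for SAIL}

\begin{theorem}[main theorem]\label{thm:sail}
Under Condition \ref{cond:sail}, OMLE with $\beta$ as in \eqref{eq:beta} satisfies, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big)\le H^2d\,\Big(2B+\kappa\sqrt{2\beta|\Pie|K}\Big)\log(K+1).
\]
\end{theorem}

Taking $T=K|\Pie|$ recovers \cite[Theorem 6.2]{LNSJ}, whose bound is ${\rm poly}(H)\,d\,(B+\kappa\sqrt{\beta|\Pie|K})\log^2K$. The proof rests on the following lemma.

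\begin{lemma}[volume potential]\label{lem:volume}
On a $d$-dimensional real vector space, let $N_0$ be a norm and let $N_1,\dots,N_K$ be seminorms with $N_k\le CN_0$. Then there are numbers $w_1,\dots,w_K\ge0$ such that
\[
\sum_{k=1}^Kw_k\le d\log(1+CK)\qquad\text{and}\qquad N_k(x)\le w_k\sum_{t=0}^kN_t(x)\quad\text{for all }k\in[K]\text{ and all }x.
\]
\end{lemma}

The weight $w_k$ does not depend on $x$, so the second inequality can be summed over the points $x=g_{h,j}(\theta^k)$. This bounds the error of $\theta^k$ in round $k$ by its errors in earlier rounds, which \eqref{eq:past} controls. Both proofs are in Appendix \ref{app:sail}.

\section{Low-rank Sequential Decision Making}

This section applies Lemma \ref{lem:volume} directly to PSRs, without constructing SAIL features. The proofs are in Appendix \ref{app:psr}.

\subsection{Well-conditioned PSRs}

Let $H\ge2$. For each $h\in[H-1]$, the learner knows a nonempty set $\cQ_h$ of \emph{core tests}, which are sequences of observations and actions beginning at step $h+1$. Let $\cQ_h^A$ be the set of their action sequences, and let $U=\max_h|\cQ_h^A|$. As in \cite{LNSJ}, no member of $\cQ_h^A$ is a prefix of another. Let $\cQ_H$ contain only the empty test, and put $\psi_\theta(\tau_h)=(\Pb_\theta(\tau_h,q))_{q\in\cQ_h}$.

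In a PSR of rank $r$, the vectors $\psi_\theta(\tau_h)$ span a space of dimension at most $r$ for each $h$, and there are linear maps such that
\[
\psi_\theta(\tau_h)=\bM_{\theta,h}(o_h,a_h)\,\psi_\theta(\tau_{h-1}),\qquad 2\le h\le H.
\]

\begin{condition}[{\cite[Condition 4.3]{LNSJ}}]\label{cond:psr}
The PSR $\theta$ is $\gamma$-well-conditioned if for all $h\in[H-1]$, all policies $\pi$ started at step $h+1$, and all vectors $x$ indexed by $\cQ_h$,
\begin{align}
\sum_{\omega=(o,a)_{h+1:H}}\pi(\omega)\,\big|\bM_{\theta,H}(o_H,a_H)\cdots\bM_{\theta,h+1}(o_{h+1},a_{h+1})x\big|&\le\|x\|_1/\gamma,\tag{W1}\label{W1}\\
\sum_{o,a}\ \sum_{q\in\cQ_{h+1}}\pi(o,a,q)\,\big|[\bM_{\theta,h+1}(o,a)x]_q\big|&\le\|x\|_1/\gamma.\tag{W2}\label{W2}
\end{align}
\end{condition}

Decreasing $\gamma$ preserves the condition, so we take $\gamma\le1$. Summing \eqref{W2} over the at most $AU$ policies that play a fixed action followed by a fixed core action sequence gives
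\begin{equation}\label{eq:onestep}
\sum_{o,a}\|\bM_{\theta,h+1}(o,a)x\|_1\le\frac{AU}{\gamma}\|x\|_1.
\end{equation}
We use only \eqref{W1} and \eqref{eq:onestep}. Our proof therefore also covers the variant in \cite[Appendix A]{LNSJ} where core tests are disjoint events. There \eqref{W2} is replaced by an inequality that gives \eqref{eq:onestep} when summed over $a$.

\subsection{Theoretical results}

Let $\nu(\pi,h,\ba)$ be the policy that follows $\pi$ before step $h$, acts uniformly at step $h$, then plays $\ba$, and acts uniformly afterwards. Set $\Pie(\pi)=\{\nu(\pi,h,\ba):h\in[H-1],\ \ba\in\cQ_h^A\}$, so that $|\Pie|\le HU$.

\begin{theorem}\label{thm:psr}
Let $\Theta$ consist of $\gamma$-well-conditioned PSRs of rank $r$. With this $\Pie$ and with $\beta$ as in \eqref{eq:beta}, with probability at least $1-\delta$,
\[
V^\star-V^{\pi^{\rm out}}\le\frac{2rA^2UH^2}{\gamma^2}\,\log(1+A^HK)\left(\frac{2HU}{K}+\sqrt{\frac{2HU\beta}{K}}\right).
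\]
\end{theorem}

Since $\beta\ge1$, the right side is at most ${\rm poly}(r,\gamma^{-1},U,A,H,\log K)\sqrt{\beta/K}$. Taking $T=KHU$ recovers \cite[Theorem 4.5]{LNSJ}.

\subsection{Observable POMDPs}

Consider a POMDP with $S$ latent states, transition matrices $\mathbb T_{h,a}$ and emissions $\mathbb O_h(o\mid s)$. Fix a window length $m\in[H]$. For $h\le H-m+1$, let $\G_h$ map $x\in\R^S$ to the function
\[
(\mathbf o,\ba)\mapsto\sum_sx_s\,\P(o_{h:h+m-1}=\mathbf o\mid s_h=s,\ a_{h:h+m-2}=\ba).
\]
The POMDP is \emph{$m$-step $\alpha$-observable} if $\|\G_hx\|_1\ge\alpha\|x\|_1$ for all such $h$, whenever $x$ is a difference of two probability vectors. We may take $\alpha\le1$.

\begin{proposition}\label{prop:pomdp}
Every $m$-step $\alpha$-observable POMDP is an $\alpha/(3S)$-well-conditioned PSR of rank at most $S$, in which $\cQ^A_h$ consists of all action sequences of length $\min\{m-1,H-h\}$.
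\end{proposition}

Together with Theorem \ref{thm:psr}, this gives suboptimality ${\rm poly}(\alpha^{-1},S,A^m,H,\log K)\sqrt{\beta/K}$ for any observation space, recovering \cite[Theorem 5.2 and Corollary 5.3]{LNSJ}.

\section{Reward-free Learning with OMLE}

Reward-free OMLE chooses $\pi^k$ to maximize $\max_{\theta,\theta'\in\cB^k}d_{\rm TV}(\P^\pi_\theta,\P^\pi_{\theta'})$ and outputs any $\theta^{\rm out}\in\cB^K$. It is otherwise identical to OMLE. In the \emph{strong} SAIL condition \cite[Condition 7.1]{LNSJ}, the maps $f_{h,i}$ take a policy as their argument. For every policy $\pi$ and model $\theta$, one requires \eqref{S3} for the pair $(\pi,\theta)$ and
\[
D(\pi,\theta)\le\textstyle\sum_hb_h(\pi,\theta)\le\kappa\,\cE(\pi,\theta).
\]

\begin{theorem}\label{thm:rf}
Under the strong $(d,\kappa,B)$-SAIL condition, Reward-free OMLE with $\beta$ as in \eqref{eq:beta} satisfies, with probability at least $1-\delta$,
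\[
\sup_\pi D(\pi,\theta^{\rm out})\le2Hd\left(\frac{2B}{K}+\kappa\sqrt{\frac{2\beta|\Pie|}{K}}\right)\log(K+1).
\]
\end{theorem}

This is \cite[Theorem 7.2]{LNSJ}, again with one logarithm fewer. The proof is in Appendix \ref{app:rf}.

\section{Conclusion}

The SAIL theorem follows from one supermartingale and one comparison of volumes. Once each round is viewed as a seminorm, the number of bilinear terms and the choice of coordinates drop out of the analysis. The same two ingredients handle well-conditioned PSRs and reward-free learning.

\appendix

\section{Proofs for Optimistic MLE}\label{app:mle}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $\lambda$ with probability at most $1/\lambda$.

\begin{proof}[Proof of Lemma \ref{lem:mle}]
Put $\varepsilon=1/T$ and cover $\Theta$ by $\cN=\cN_\Theta(\varepsilon)$ brackets. For a bracket with upper end $u$, define
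\[
\rho_u(\pi)=\sum_{\tau_H}\pi(\tau_H)\sqrt{u(\tau_H)\Pb_\ts(\tau_H)}.
\]
If $\theta$ lies in this bracket, then $u\pi$ exceeds $\P^\pi_\theta$ by total mass at most $\varepsilon$. Writing $D=D(\pi,\theta)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:lecam}
\rho_u(\pi)^2\le\sum\min(u\pi,\P^\pi_\ts)\cdot\sum\max(u\pi,\P^\pi_\ts)\le(1-D+\varepsilon)(1+D+\varepsilon)\le1-D^2+3\varepsilon.
\end{equation}

Let $(\mu^i,\tau^i)$ be the policy and trajectory of the $i$th episode. There are at most $T$ episodes. Define
\[
Z_s=\prod_{i=1}^s\sqrt{\frac{u(\tau^i)}{\Pb_\ts(\tau^i)}}\;\exp\Big(\frac{1-\rho_u(\mu^i)^2}{2}\Big),
\]
and keep $Z_s$ constant after the last episode. Given the past, the $i$th factor has mean $\rho e^{(1-\rho^2)/2}\le1$, where $\rho=\rho_u(\mu^i)$. Hence $Z$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Z_s\le\cN/\delta$ for all $s$ and all brackets.

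Let $L_s$ be the log-likelihood of the first $s$ episodes. Take logarithms and use $\Pb_\theta\le u$ and \eqref{eq:lecam}. For all $s$ and all $\theta\in\Theta$,
\[
L_s(\theta)-L_s(\ts)+\sum_{i=1}^sD(\mu^i,\theta)^2\le2\log(\cN/\delta)+3\le\beta,
\]
where the last step uses $5\log T\ge5\log2>3$. Dropping the sum shows that $\ts$ is never removed from the confidence set. If $\theta\in\cB^k$ and $s$ is the number of episodes before round $k$, then $L_s(\theta)-L_s(\ts)\ge-\beta$, so the sum is at most $2\beta$.
\end{proof}

\section{Proofs for SAIL}\label{app:sail}

\subsection{Volume potential (Lemma \ref{lem:volume})}

\begin{proof}
Let $\bar N_k=N_0+\dots+N_k$, which is a norm. Let $v_k$ be the volume of its unit ball, and set
\[
w_k=\log(v_{k-1}/v_k)\ge0.
\]
Since $\bar N_K\le(1+CK)N_0$, we have $\sum_kw_k=\log(v_0/v_K)\le d\log(1+CK)$.

Fix $k$ and $x\neq0$. Take a linear functional $\ell$ with $\ell(x)=N_k(x)$ and $|\ell|\le N_k$. It exists by Hahn--Banach; for $N_k=\sum_i|\langle f_i,\cdot\rangle|$ it is simply $\sum_i{\rm sign}(\langle f_i,x\rangle)\langle f_i,\cdot\rangle$. Consider the linear map
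\[
Jz=z+\ell(z)\,\frac{x}{\bar N_{k-1}(x)}.
\]
The triangle inequality gives $\bar N_{k-1}(Jz)\le\bar N_{k-1}(z)+|\ell(z)|\le\bar N_k(z)$. So $J$ maps the unit ball of $\bar N_k$ into that of $\bar N_{k-1}$, and therefore
\[
e^{w_k}=\frac{v_{k-1}}{v_k}\ge\det J=1+\frac{\ell(x)}{\bar N_{k-1}(x)}=\frac{\bar N_k(x)}{\bar N_{k-1}(x)}.
\]
It follows that $N_k(x)=\bar N_k(x)-\bar N_{k-1}(x)\le(1-e^{-w_k})\bar N_k(x)\le w_k\bar N_k(x)$.
\end{proof}

\subsection{Main theorem (Theorem \ref{thm:sail})}\label{app:main}

\begin{proof}
Fix $h$. For $t\in[K]$, put
\[
N_t(x)=\sum_i|\langle f_{h,i}(\theta^t),x\rangle|,\qquad N_0(x)=\|x\|_\infty\cdot\max_{t\in[K]}\sum_i\|f_{h,i}(\theta^t)\|_1.
\]
If the maximum is zero, then $b_h(\theta^k,\theta^k)=0$ for all $k$. Otherwise $N_0$ is a norm with $N_t\le N_0$, so Lemma \ref{lem:volume} applies with $C=1$. Sum its pointwise inequality over the points $x=g_{h,j}(\theta^k)$, $j\in[n]$. By \eqref{S3}, the terms $t=0$ and $t=k$ contribute at most $B$ each. Using \eqref{S1} and \eqref{eq:past} for the remaining terms,
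\[
b_h(\theta^k,\theta^k)\le w_k\Big(2B+\sum_{t=1}^{k-1}b_h(\theta^t,\theta^k)\Big)\le w_k\,(2B+\kappa\zeta).
\]
Summing over $k$ and $h$ and applying \eqref{S2}, we obtain
\begin{equation}\label{eq:total}
\sum_{k=1}^KD(\pi^k,\theta^k)\le Hd\,(2B+\kappa\zeta)\log(K+1).
\end{equation}
The theorem now follows from \eqref{eq:opt}.
\end{proof}

\section{Proofs for PSRs}\label{app:psr}

\subsection{Well-conditioned PSRs (Theorem \ref{thm:psr})}\label{app:psr-main}

Write $\psi=\psi_\ts$. Extend the PSR recursion to $h=1$ by setting $\psi_\theta(\emptyset)=1\in\R$ and $\bM_{\theta,1}(o,a)=\psi_\theta(o,a)$. For a model $\theta$ and $h\in[H]$, define in this subsection
\[
\Delta_h(\tau_h)=(\bM_{\theta,h}-\bM_{\ts,h})(o_h,a_h)\,\psi(\tau_{h-1}),\qquad
b_h(\pi,\theta)=\sum_{\tau_h}\pi(\tau_{h-1})\|\Delta_h(\tau_h)\|_1.
\]

\paragraph{Step 1. Operator error bounds total variation.} Telescoping gives
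\[
\Pb_\theta(\tau_H)-\Pb_\ts(\tau_H)=\sum_{h=1}^H\bM_{\theta,H}(o_H,a_H)\cdots\bM_{\theta,h+1}(o_{h+1},a_{h+1})\,\Delta_h(\tau_h).
\]
Take absolute values, multiply by $\pi(\tau_H)$, and sum. For $h<H$, apply \eqref{W1} to the continuation of $\pi$ after each $\tau_h$. For $h=H$, use $\gamma\le1$. Since $\pi(\tau_h)\le\pi(\tau_{h-1})$, we get
\begin{equation}\label{eq:step1}
D(\pi,\theta)\le\frac1{2\gamma}\sum_{h=1}^Hb_h(\pi,\theta).
\end{equation}

\paragraph{Step 2. Exploration bounds operator error.} Let $e_h=\sum_{\tau_h}\pi(\tau_{h-1})\|\psi_\theta(\tau_h)-\psi(\tau_h)\|_1$, with $e_0=0$.

Suppose $h<H$, and let $q\in\cQ_h$ have action sequence $\ba$. Under $\nu(\pi,h,\ba)$ and $\theta$, the trajectory begins with $(\tau_h,q)$ with probability $A^{-1}\pi(\tau_{h-1})[\psi_\theta(\tau_h)]_q$. For fixed $\ba$ these events are disjoint, so
\[
e_h\le2A\sum_{\ba\in\cQ^A_h}D(\nu(\pi,h,\ba),\theta)\le2A\,\cE(\pi,\theta).
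\]
For $h=H$, recall that $a_H$ affects no observation. Also, $\nu(\pi,H-1,\ba)$ gives each $\tau_{H-1}$ at least $1/A$ times the weight that $\pi$ does. Hence, for any $\ba\in\cQ^A_{H-1}$,
\[
e_H=2A\,D(\pi,\theta)\le2A^2D(\nu(\pi,H-1,\ba),\theta)\le2A^2\cE(\pi,\theta).
\]
Finally, $\Delta_h(\tau_h)=(\psi_\theta-\psi)(\tau_h)-\bM_{\theta,h}(o_h,a_h)(\psi_\theta-\psi)(\tau_{h-1})$, where the second term vanishes for $h=1$. By \eqref{eq:onestep},
\begin{equation}\label{eq:step2}
b_h(\pi,\theta)\le e_h+\frac{AU}{\gamma}e_{h-1}\le\frac{4A^2U}{\gamma}\,\cE(\pi,\theta).
\end{equation}

\paragraph{Step 3. Volume potential.} Fix $h$, and let $\pi^0$ be the uniformly random policy. Let $F$ be the space of integrable functions of the form $\tau_{h-1}\mapsto\ell(\psi(\tau_{h-1}))$ with $\ell$ linear, identifying functions that agree almost everywhere. Then $\dim F\le r$. For $0\le t\le K$, put
\[
N_t(f)=\sum_{\tau_{h-1}}\pi^t(\tau_{h-1})|f(\tau_{h-1})|.
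\]
Since $\pi^0(\tau_{h-1})=A^{-(h-1)}$, the function $N_0$ is a norm on $F$ and $N_t\le A^HN_0$. Lemma \ref{lem:volume} provides weights with $\sum_kw_k\le r\log(1+A^HK)$.

Take $\theta=\theta^k$ and let $f_{o,a,q}(\tau_{h-1})=[\Delta_h(\tau_{h-1},o,a)]_q$, so that $b_h(\pi^t,\theta^k)=\sum_{o,a,q}N_t(f_{o,a,q})$. Each $f_{o,a,q}$ is linear in $\psi(\tau_{h-1})$, and $b_h(\pi^0,\theta^k)$ is finite by \eqref{eq:step2}. Thus $f_{o,a,q}\in F$ for almost every $(o,a,q)$. Summing the pointwise inequality of the lemma over these functions gives
\[
b_h(\pi^k,\theta^k)\le w_k\sum_{t=0}^kb_h(\pi^t,\theta^k)\le w_k\,\frac{4A^2U}{\gamma}\Big(2HU+\sqrt{2\beta HUK}\Big).
\]
The last step uses \eqref{eq:step2}, then $\cE\le HU$ for $t\in\{0,k\}$ and \eqref{eq:past} for the other terms. Sum over $k$ and $h$, apply \eqref{eq:step1} and \eqref{eq:opt}, and divide by $K$. \qed

\subsection{Observable POMDPs (Proposition \ref{prop:pomdp})}

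\paragraph{Left inverse.} Given $x\in\R^S$, let $\sigma=\sum_sx_s$ and write $x=x'+\sigma p$, where $p$ is any probability vector. The function $\G_hx$ has total mass $A^{m-1}\sigma$, so
\[
|\sigma|\le\|\G_h(\sigma p)\|_1=A^{m-1}|\sigma|\le\|\G_hx\|_1.
\]
The vector $x'$ sums to zero, so it is a multiple of a difference of probability vectors. Hence $\alpha\|x'\|_1\le\|\G_hx'\|_1\le2\|\G_hx\|_1$, and so $\|x\|_1\le(3/\alpha)\|\G_hx\|_1$.

Each functional $\G_hx\mapsto x_s$ is therefore well defined and has norm at most $3/\alpha$. Extend each of them to all of $L_1$ by Hahn--Banach. Together they form a linear map $\G_h^-$ with
\[
\G_h^-\G_h=I,\qquad\|\G_h^-z\|_1\le(3S/\alpha)\|z\|_1.
\]

\paragraph{PSR representation.} Let $\cQ_h$ consist of all tests with $\min\{m,H-h\}$ observations and $\min\{m-1,H-h\}$ actions. Then $\psi(\tau_h)$ is a linear image of the vector $(\P(o_{1:h},s_{h+1}=s\mid a_{1:h}))_s\in\R^S$, so the rank is at most $S$. For $h\le H-m$ this linear map is $\G_{h+1}$. Consequently the PSR recursion holds with
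\begin{align*}
\bM_{h+1}(o,a)&=\G_{h+2}\,\mathbb T_{h+1,a}\,{\rm diag}(\mathbb O_{h+1}(o\mid\cdot))\,\G^-_{h+1}&&\text{for }h<H-m,\\
[\bM_{h+1}(o,a)x]_q&=x(o,a,q)&&\text{for }h\ge H-m.
\end{align*}
When $h=H-m$, the action $a_H$ is omitted from the argument of $x$.

\paragraph{Conditioning.} Both \eqref{W1} and \eqref{W2} are sums, over futures $\omega$ of a common length, of $\pi(\omega)$ times an absolute value. For $h\ge H-m$, that absolute value is $|x(\omega)|$, and the sum is at most $\|x\|_1$. For $h<H-m$, adjacent factors $\G^-\G$ cancel, and the absolute value is
\[
\Big|\sum_s\Pb(\omega\mid s_{h+1}=s)\,[\G_{h+1}^-x]_s\Big|.
\]
Since $\sum_\omega\pi(\omega)\Pb(\omega\mid s_{h+1}=s)=1$, the sum is at most $\|\G^-_{h+1}x\|_1\le(3S/\alpha)\|x\|_1$. \qed

\section{Proofs for Reward-free OMLE}\label{app:rf}

\begin{proof}[Proof of Theorem \ref{thm:rf}]
Of the two models attaining the maximum in round $k$, let $\theta^k$ be the one with the larger $D(\pi^k,\cdot)$. Both $\theta^{\rm out}$ and $\ts$ belong to $\cB^k$. The choice of $\pi^k$ and the triangle inequality thus give
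\[
\sup_\pi D(\pi,\theta^{\rm out})\le2D(\pi^k,\theta^k)\qquad\text{for every }k\in[K].
\]
Since $\theta^k\in\cB^k$, the argument of Appendix \ref{app:main}, with $f_{h,i}(\pi^t)$ in place of $f_{h,i}(\theta^t)$, proves \eqref{eq:total} for this sequence. Averaging over $k$ completes the proof.
\end{proof}

\end{document}
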